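# Nonmonotone BFGS method with variable sample size for nonsmooth convex losses with smooth expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unconstrained minimization of an expectation is considered, where the random functions are convex but need not be differentiable. We assume that the expectation has a positive definite, locally Lipschitz Hessian, that the gradient covariance at the solution is nonsingular, and that growth and moment conditions hold. The method is BFGS applied to nested sample averages, with one iteration per sample size. It uses a nonmonotone line search whose first trial length is kept between bounds that tend to zero and to infinity. The update is not damped, regularized or restarted.

For regularly increasing sample sizes, from superlinear polynomial to geometric growth, we prove that almost surely the iterates converge to the minimizer and the matrices converge to the inverse Hessian of the expectation. This holds even if every sample average is piecewise linear. Consequently, for a fixed problem, fixed $j\ge1$ and $N\to\infty$, the sample average problem of size $N$ is solved to distance $N^{-1+2^{-j-1}+o(1)}$ with $(j+o(1))N$ evaluations. These exponents cannot be improved by any method that reaches the second half of the sample only through subgradients of nested sample averages.

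**Key words:** BFGS, nonmonotone line search, variable sample size, sample average approximation, nonsmooth convex optimization

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x):=E[F(x,\xi)] \tag{1}$$

and its sample average approximation (SAA)

$$\min_{x\in\mathbb R^n}\hat f_N(x):=\frac1N\sum_{i=1}^N F(x,\xi_i), \tag{2}$$

where $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. A value or subgradient of $\hat f_N$ costs $N$ evaluations, which we call one pass. Variable sample size methods try to save passes by using only the first $N_k$ terms at iteration $k$.

Krejić and Krklec Jerinkić [12] combined such a scheme with nonmonotone line searches and tested it with several directions, including BFGS. Their theorems require a continuously differentiable $F$ and conditions on the directions that are not verified for BFGS. The savings that motivate the scheme are shown by experiment. Two questions remain. Does BFGS work when its objective changes at every iteration? How little can a solution of SAA quality cost?

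We address both for convex $F$, with smoothness required only of $f$. Quantile regression is the standard example. There $\hat f_N$ is piecewise linear, so there is no Hessian to subsample and very short steps carry no useful curvature. Assume that $\nabla^2f$ is positive definite and locally Lipschitz, that the gradient covariance at the minimizer $x^*$ is nonsingular, and that the growth, moment and schedule conditions of Section 2 hold. For BFGS with a nonmonotone line search and safeguarded trial lengths, we prove the following almost surely.

- From any starting point and any positive definite initial matrix, $x_k\to x^*$ and $H_k\to\nabla^2f(x^*)^{-1}$ (Theorems 3.1 and 4.1).
- One quasi-Newton step per sample size gives the exact SAA solution up to $o(N_k^{-1/2})$. The matrices also give a consistent estimate of its asymptotic covariance (Theorem 5.1).
- With a suitable schedule and $N\to\infty$, $j+o(1)$ passes solve (2) to distance $N^{-1+2^{-j-1}+o(1)}$, for each fixed $j\ge1$ (Theorem 5.2). One pass thus gives $N^{-3/4+o(1)}$, well below the statistical error $N^{-1/2}$.

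Theorem 5.3 shows that these exponents are optimal when the second half of the sample is accessible only through subgradients of nested averages.

The proofs rest on three facts. Convexity makes $\hat f_N$ behave like a smooth function at distances well above $1/N$. The nonmonotone tolerance keeps every step in that range. Finally, the new sample points perturb the gradient in all directions, which forces the update to learn the whole Hessian.

In deterministic smooth problems the BFGS matrices need not tend to the Hessian [7], although updates along added random directions do recover it [8]. For deterministic nonsmooth problems, see [13] and the recent convergence results and counterexamples in [19]. Analyses of stochastic quasi-Newton methods usually control the eigenvalues by regularization, damping or limited memory [2, 3, 16], and randomized smoothing extends this approach to nonsmooth $F$ [15]. For smooth self-concordant losses, superlinear convergence with growing samples is obtained in [23].

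The closest cost result is that of Jin and Mokhtari [10]. They reach statistical accuracy with $6N$ gradient evaluations, for twice differentiable, strongly convex, self-concordant losses. They need an accurate initial point and a sampled Hessian, to which BFGS is reset at each sample size. Their bound is nonasymptotic, whereas ours is not. We know of no earlier theorem on the convergence of BFGS matrices when the sample functions have no Hessian.

Several ingredients are borrowed. The matrix potential and the counting of good iterations are due to Byrd and Nocedal [4]. Lengthening short differencing intervals was proposed by Xie, Byrd and Nocedal [20] for bounded gradient errors; we impose the bound on the step itself. Lemma 3.2 is an estimate of Bahadur's type [1], in the spirit of Niemiro's treatment of convex losses [17].

The limit law in Theorem 5.1 is also attained by averaged stochastic approximation [18] and, in quantile regression, by kernel-smoothed Newton steps [6]. Subgradient methods for nonsmooth sample averages are studied in [5]. The exponents in Theorem 5.2 are known for $j$-step M-estimators of location with separately estimated curvature [11]. Theorem 5.3 adapts the idea of the lower bound for interpolation search [21].

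The algorithm is stated in the next section. Section 3 proves convergence of the iterates and Section 4 convergence of the matrices. Section 5 treats accuracy and cost.

## 2 The algorithm

Norms are Euclidean, and $F$ is jointly measurable.

**A 1.** *The function $F(\cdot,\xi)$ is convex for every $\xi$. There are $a\ge1$, $c_0>0$ and a random variable $\Lambda(\xi)$ with finite moments of all orders such that, with $W(x)=1+\|x\|^a$,*

$$|F(x,\xi)|\le\Lambda(\xi)W(x),\qquad f(x)\ge c_0W(x)-1/c_0 .$$

**A 2.** *The Hessian $\nabla^2f$ exists, is locally Lipschitz, and is positive definite at every point.*

Thus $f$ is strongly convex on every ball and has a unique minimizer $x^*$. Put $A=\nabla^2f(x^*)$. By convexity, $F(\cdot,\xi)$ has Lipschitz constant $O(\Lambda(\xi)\rho^{a-1})$ on the ball of radius $\rho\ge1$ about the origin.

At a fixed $x$, the gap between the right and left partial derivatives of $F$ is nonnegative and has mean zero. Hence $\nabla F(x,\xi)$ exists for almost every $\xi$, and its mean is $\nabla f(x)$.

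**A 3.** *The covariance matrix $\Sigma$ of $\nabla F(x^*,\xi)$ is positive definite.*

For example, let $\xi=(u,v)$ and $F=\max\{t(v-u^Tx),(t-1)(v-u^Tx)\}$ with $t\in(0,1)$. Suppose that $\xi$ has all moments, that $E[uu^T]\succ0$, and that the conditional density $\pi(\cdot|u)$ of $v$ is positive, and bounded and Lipschitz uniformly in $u$. Then A1–A3 hold, because $\nabla^2f(x)=E[\pi(u^Tx|u)uu^T]$ and $\Sigma\succeq\min\{t,1-t\}^2E[uu^T]$.

Let $G_N(x)$ be the set of vectors $g$ such that

$$N\big(\hat f_N(x)-\hat f_N(x-e_i/N)\big)\le g^{(i)}\le N\big(\hat f_N(x+e_i/N)-\hat f_N(x)\big),\qquad i=1,\dots,n .$$

It contains every subgradient, as well as the forward, backward and central difference gradients with spacing at most $1/N$. The convergence results therefore cover gradient-free implementations.

The line search uses a summable tolerance [14] and either of the two reference values of [12], which derive from [9] and [22]. The first is

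$$\tilde C_k=\max\{\hat f_{N_i}(x_i):\ \max\{0,k-M+1\}\le i\le k\}, \tag{3}$$

with $M\ge1$ fixed. The second is

$$\tilde C_k=\max\{C_k,\hat f_{N_k}(x_k)\},\qquad C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C_k+\frac{\hat f_{N_{k+1}}(x_{k+1})}{Q_{k+1}}, \tag{4}$$

where $C_0=\hat f_{N_0}(x_0)$, $Q_0=1$, $Q_{k+1}=\tilde\eta_kQ_k+1$ and $0\le\tilde\eta_k\le\eta_{\max}<1$. Note that $1/Q_k\ge1-\eta_{\max}$. In both cases

$$\hat f_{N_k}(x_k)\le\tilde C_k,\qquad \tilde C_{k+1}\le\max\{\tilde C_k,\hat f_{N_{k+1}}(x_{k+1})\}. \tag{5}$$

**ALGORITHM 1.**

**S0** Input: $x_0$, $H_0\succ0$, $N_0\ge1$, $\tau_0\in(0,1]$, $\beta\in(0,1)$, $\eta\in(0,1/2)$, tolerances $\varepsilon_k>0$. Set $k=0$.

**S1** Choose $g_k\in G_{N_k}(x_k)$. Set $p_k=-H_kg_k$ and $d_k=p_k/\|p_k\|$. If $g_k=0$, let $d_k$ be any unit vector.

**S2** Set $t_k=\min\{\max\{\|p_k\|,\tau_k\},1/\tau_k\}$. Let $s_k$ be the first trial step $s=\beta^jt_kd_k$, $j=0,1,\dots$, satisfying

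$$\hat f_{N_k}(x_k+s)\le\tilde C_k+\varepsilon_k+\eta g_k^Ts. \tag{6}$$

**S3** Set $x_{k+1}=x_k+s_k$. Choose $r_k\in G_{N_k}(x_{k+1})$ and set $y_k=r_k-g_k$.

**S4** If $y_k^Ts_k\le0$, set $H_{k+1}=H_k$. Otherwise set

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{y_k^Ts_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{y_k^Ts_k}\Big)+\frac{s_ks_k^T}{y_k^Ts_k}.$$

**S5** Choose $N_{k+1}>N_k$ and $\tau_{k+1}\in(0,1]$. Increase $k$ by one and go to S1.

Step S2 terminates because $\varepsilon_k>0$, even when $d_k$ is not a descent direction. Both vectors in $y_k$ come from the same sample, as in [2].

Let $\mathcal F_k$ be the $\sigma$-field generated by the first $N_k$ sample points. All choices in iteration $k$, including $N_{k+1}$ and $\tau_{k+1}$, must be $\mathcal F_k$-measurable. The schedule may thus react to the progress made. Define

$$m_k=N_k-N_{k-1}\quad(N_{-1}=0),\qquad \sigma_k=\sqrt{m_k}/N_k .$$

The number $\sigma_k$ is the order of the gradient noise caused by the new sample points.

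**A 4.** *There are constants $\nu\in(0,1/2]$, $R\ge1$ and $k_0$ such that, for $k\ge k_0$,*

$$1/R\le m_{k+1}/m_k\le R,\qquad N_k^{\nu-1}\le\tau_k\le\sigma_k .$$

*Moreover, $\sum_k\varepsilon_k<\infty$ and $\tau_k^2/\varepsilon_k\to0$.*

With $\varepsilon_k=(k+1)^{-1.1}$, admissible choices include $N_k=\lceil(k+1)^p\rceil$, $\tau_k=\sigma_k$ for any $p>1$, and $N_k=2^k$, $\tau_k=N_k^{-3/4}$. For $k\ge k_0$, A4 implies

$$k\le N_k,\qquad N_k^{2\nu}\le m_k,\qquad N_{k+1}\le(1+R)N_k,\qquad \sigma_k\le N_k^{-1/2}, \tag{7}$$

and $\sigma_{k+1}/\sigma_k$ is bounded above and away from zero.

## 3 Convergence of the iterates

The letters $c$ and $C$ denote positive constants, independent of $k$ and $N$, that may change from line to line. They are deterministic in moment and probability bounds. In almost sure statements they may depend on the outcome.

We first show that smoothness of $f$ limits the nonsmoothness of $F$. Put $T_i^h(x,\xi)=(F(x+he_i,\xi)-F(x,\xi))/h$.

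**Lemma 3.1.** *Suppose that A1–A2 hold and let $K$ be a ball. Then*

$$E|T_i^h(x,\xi)-T_i^h(z,\xi)|\le C\|x-z\|,\qquad x,z\in K,\quad 0<h\le1 .$$

*Moreover, the covariance of $\nabla F(x,\xi)$ is continuous in $x$.*

*Proof.* Convolve $F(\cdot,\xi)$ with a smooth probability density supported in a ball of radius $\rho\le1$ about the origin. The result $F_\rho$ is smooth and convex, so $\|\nabla^2F_\rho\|\le\operatorname{tr}\nabla^2F_\rho$. The mean of this trace is the corresponding convolution of $\operatorname{tr}\nabla^2f$, which is bounded on bounded sets uniformly in $\rho$.

For $F_\rho$, the difference of the two quotients is the average of $e_i^T\nabla^2F_\rho\,(x-z)$ over a parallelogram. This proves the bound for $F_\rho$, and Fatou's lemma gives it for $F$.

Letting $h\to0$ yields $E\|\nabla F(x,\xi)-\nabla F(z,\xi)\|\le C\|x-z\|$. Since $\|\nabla F\|\le C\Lambda$ on $K$, the gradient is continuous in mean square. ■

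**Lemma 3.2.** *Suppose that A1–A2 hold and fix $R\ge1$. Almost surely, for every ball $K$, every $\gamma>0$ and all large $N$, the following hold.*

*1) For all $x,z\in K$, $g\in G_N(x)$ and $g'\in G_N(z)$,*

$$\|g-g'-\nabla f(x)+\nabla f(z)\|\le N^\gamma\Big(\sqrt{\|x-z\|/N}+1/N\Big). \tag{8}$$

*2) For all $\|x\|\le N^3$ and $N<N'\le(1+R)N$,*

$$|\hat f_N(x)-f(x)|\le N^{\gamma-1/2}W(x),\qquad|\hat f_{N'}(x)-\hat f_N(x)|\le N^\gamma\frac{\sqrt{N'-N}}{N'}W(x). \tag{9}$$

*Proof.* It suffices to treat one ball and one $\gamma<1$. Constant factors can be removed by decreasing $\gamma$. We use Rosenthal's inequality: for $q\ge2$, a sum of $N$ independent copies of a centered variable $X$ has $L^q$ norm at most $C_q[(NEX^2)^{1/2}+(NE|X|^q)^{1/q}]$.

Let $h=1/N$, $t=\|x-z\|+h$ and $X=T_i^h(x,\xi)-T_i^h(z,\xi)$, with $x,z$ in the unit neighborhood of $K$. We have $E|X|\le Ct$ and $|X|\le C\Lambda$. Hölder's inequality gives

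$$E|X|^q\le C_qt^{1-\gamma}\le C_qtN^\gamma\qquad\text{for every }q\ge2.$$

Since $Nt\ge1$, the sample mean of $X-EX$ has $L^q$ norm at most $C_qN^{\gamma/2}\sqrt{t/N}$. It therefore exceeds $N^\gamma\sqrt{t/N}$ in absolute value with probability at most $C_qN^{-q\gamma/2}$.

A grid of mesh $N^{-3}$ has polynomially many pairs of points. Taking $q$ large, the Borel–Cantelli lemma gives the bound at all these pairs for large $N$. By the law of large numbers for $\Lambda$, the sample mean $\bar T_i$ of $T_i^h$ has Lipschitz constant $O(N)$, so the bound extends to all pairs. As $ET_i^h=\partial_if+O(h)$, we obtain

$$|\bar T_i(x)-\bar T_i(z)-\partial_if(x)+\partial_if(z)|\le CN^\gamma\sqrt{t/N}.$$

The $i$th coordinate of $g-g'$ lies between $\bar T_i(x-he_i)-\bar T_i(z)$ and $\bar T_i(x)-\bar T_i(z-he_i)$. This proves (8).

For (9), let $m=N'-N$ and let $\bar f$ be the average of the $m$ added terms. Then

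$$\hat f_{N'}-\hat f_N=\frac m{N'}\big[(\bar f-f)-(\hat f_N-f)\big].$$

At a fixed $x$, the two differences in (9) thus have $L^q$ norms at most $C_qN^{-1/2}W(x)$ and $C_q\sqrt m\,W(x)/N'$. Apply the same union bound over all $N'$ and a grid of mesh $N^{-3a}$. The Lipschitz constants are $O(N^{3a-3})$, so leaving the grid costs only $O(N^{-3})$. ■

From now on fix $\gamma\in(0,\nu/8)$. Inequalities involving $k$ are asserted almost surely for all large $k$.

**Lemma 3.3.** *Suppose that A1, A2 and A4 hold. Then $\{x_k\}$ is bounded and $\{\tilde C_k\}$ converges.*

*Proof.* By (7), $\sigma_k\le m_kN_k^{-1-\nu}$. Comparison with $\sum_NN^{\gamma-1-\nu}$ gives $\sum_kN_k^\gamma\sigma_k<\infty$.

Since $\|s_i\|\le1/\tau_i\le N_i$ for $i\ge k_0$, both $x_k$ and $x_{k+1}$ lie in the ball $\|x\|\le N_k^3$. On this ball, (9) gives $\hat f_{N_k}\ge c_0W/2-1/c_0$. Hence $U_k:=\tilde C_k+1/c_0\ge0$, and (6) gives

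$$W(x_{k+1})\le2(U_k+\varepsilon_k)/c_0 .$$

Now (5), (6) and (9) imply

$$U_{k+1}\le(U_k+\varepsilon_k)(1+CN_{k+1}^\gamma\sigma_{k+1}).$$

So $U_k$ is bounded and its positive increments are summable. Both claims follow. ■

Let $K$ be a ball containing the unit neighborhoods of $x^*$ and of all iterates. Put $b_N=\nabla\hat f_N(x^*)$ and $\omega_N=\sqrt{\log\log N/N}$. The law of the iterated logarithm gives $\|b_N\|\le C\omega_N$.

Apply (8) with $z=x^*$ and $g'=b_N$. Its right side is at most $\epsilon\|x-x^*\|+C_\epsilon N^{2\gamma-1}$ for any $\epsilon>0$. Strong convexity then gives, for large $N$, $x\in K$ and $g\in G_N(x)$,

$$\|x-x^*\|\le C(\|g\|+\omega_N),\qquad\|g\|\le C(\|x-x^*\|+\omega_N). \tag{10}$$

Since $\log N_k=O(k)$, we also have $\omega_{N_k}\le k^\gamma N_k^{-1/2}$.

The relative error of the secant pairs will be measured by

$$\delta_k=N_k^\gamma(N_k\tau_k)^{-1/2},\qquad\text{which satisfies}\quad N_k^{\gamma-1/4}\le\delta_k\le N_k^{\gamma-\nu/2}. \tag{11}$$

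**Lemma 3.4.** *Suppose that A1, A2 and A4 hold. For large $k$:*

*1) Every trial step with $\beta\tau_k\le\|s\|\le1$ satisfies*

$$\hat f_{N_k}(x_k+s)-\hat f_{N_k}(x_k)-g_k^Ts=f(x_k+s)-f(x_k)-\nabla f(x_k)^Ts+O(\delta_k\|s\|^2). \tag{12}$$

*It passes the test (6) if $C\|s\|^2\le\varepsilon_k+(1-\eta)|g_k^Ts|$.*

*2) We have $\|s_k\|\ge\beta\tau_k$, and the first trial is accepted if $\|p_k\|\le\tau_k$.*

*3) We have $\|y_k-\nabla f(x_{k+1})+\nabla f(x_k)\|\le C\delta_k\|s_k\|$.*

*Proof.* If $\|s\|\ge\beta\tau_k$, the right side of (8) is at most $C\delta_k\|s\|$ for any two points of the segment $[x_k,x_k+s]$. Integrating subgradients along the segment gives (12). Its right side is at most $C\|s\|^2$. Together with (5) and $g_k^Ts\le0$, this gives the acceptance criterion.

Since $\tau_k^2=o(\varepsilon_k)$, every trial with length in $[\beta\tau_k,\tau_k]$ is accepted. Backtracking from $t_k\ge\tau_k$ cannot jump over this interval, which proves 2). Part 3) now follows from (8). ■

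In particular $y_k^Ts_k\ge c\|s_k\|^2$ and $\|y_k\|\le C\|s_k\|$, so the update is made at all large $k$.

Let $B_k=H_k^{-1}$ and $\psi(B)=\operatorname{tr}B-\log\det B-n\ge0$. For a unit vector $d$ and a vector $w$ with $q=d^Tw>0$, define

$$\mathcal D(d,w)=\frac{\|w\|^2}q-1-\log q=(q-1-\log q)+\frac{\|w-qd\|^2}q\ge0 .$$

The last expression shows three things:

- $\|w\|\ge q\ge e^{-1-\mathcal D}$;
- an upper bound on $\mathcal D$ gives an upper bound on $\|w\|$;
- $\mathcal D$ and $\|w-d\|^2$ are comparable whenever $\mathcal D\le1$ or $\|w-d\|\le1/2$.

The BFGS update satisfies

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\frac{\|y_k\|^2}{y_k^Ts_k},\qquad \det B_{k+1}=\frac{y_k^Ts_k}{s_k^TB_ks_k}\det B_k .$$

These give the identity of Byrd and Nocedal [4],

$$\psi(B_{k+1})=\psi(B_k)-D_k+\mathcal D(d_k,y_k/\|s_k\|),\qquad D_k:=\mathcal D(d_k,B_kd_k). \tag{13}$$

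**Theorem 3.1.** *Suppose that A1, A2 and A4 hold. Then $x_k\to x^*$ almost surely.*

*Proof.* The last term of (13) is bounded, so $\sum_{i\le k}D_i\le Ck$. For a large constant $\bar D$, call an index good if $D_k\le\bar D$. Then at most $k/(2M)$ of the first $k$ indices fail to be good, where we take $M=1$ for rule (4). Hence there are infinitely many runs of $M$ consecutive good indices.

Since $g_k=-\|p_k\|B_kd_k$, every good index satisfies

$$c\|g_k\|\le\|p_k\|\le C\|g_k\|,\qquad-g_k^Td_k\ge c\|g_k\| .$$

Let $L=\lim\tilde C_k$ and suppose that $L>f(x^*)$. Consider a large good index $k$ and a small fixed $\mu>0$.

If $\|g_k\|\le\mu$, then (10) gives $\|x_{k+1}-x^*\|\le C\mu+o(1)$. We choose $\mu$ so that this implies $f(x_{k+1})\le(L+f(x^*))/2$.

If $\|g_k\|>\mu$, there is $c'>0$, independent of $k$, such that $t_k\ge c'$ and, by Lemma 3.4, every trial with length in $[\beta c',c']$ is accepted. Then $\|s_k\|\ge\beta c'$, and (6) gives $\hat f_{N_k}(x_{k+1})\le\tilde C_k+\varepsilon_k-c$.

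In both cases (9) yields $\hat f_{N_{k+1}}(x_{k+1})\le L-c$ for all large good $k$. Under (3), a run of $M$ good indices brings the reference value down to $L-c$. Under (4), one good index brings it down to $L-(1-\eta_{\max})c+o(1)$. Either conclusion contradicts $\tilde C_k\to L$.

Thus $\limsup f(x_k)\le L\le f(x^*)$, and $x_k\to x^*$. ■

## 4 Convergence of the matrices

From here on, the proofs use the variable $A^{1/2}x$, in which $A=I$. The BFGS recursion and the test (6) are invariant under this change. Lengths change by bounded factors, so the preceding estimates persist with other constants. We form $d_k=s_k/\|s_k\|$, $\psi(B_k)$ and $D_k$ in the new coordinates, where (13) still holds.

By Theorem 3.1 and (10), $g_k\to0$ and

$$\Delta_k:=\|x_k-x^*\|+\|s_k\|+\delta_k\to0 .$$

Lemma 3.4 gives $y_k=s_k+O(\Delta_k\|s_k\|)$, and hence

$$\psi(B_{k+1})\le\psi(B_k)-D_k+C\Delta_k^2. \tag{14}$$

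The errors $\Delta_k^2$ need not be summable. To overcome them, we show that the new sample points frequently make $D_k$ large relative to the error in $H_k$.

Let $v_k$ be a unit eigenvector of $H_k-I$ for an eigenvalue of largest modulus, chosen to be $\mathcal F_{k-1}$-measurable. Call $k$ *excited* if $|v_k^Tg_k|\ge c_1\sigma_k$, where the constant $c_1>0$ is fixed in the next proof.

**Lemma 4.1.** *Suppose that A1–A4 hold. Almost surely:*

*1) $\|g_k\|\le C\|r_{k-1}\|+Ck^\gamma\sigma_k$ for large $k$.*

*2) For large $k$, any $\lceil k^\gamma\rceil$ consecutive indices in $[k/2,k]$ include an excited one.*

*3) If $\sum_k\tau_k/\sigma_k<\infty$, then $\|g_k\|/\tau_k\to\infty$.*

*Proof.* Given $\mathcal F_{k-1}$, the quantities $x_k$ and $m_k$ are fixed and the new sample points are independent copies of $\xi$. The new terms are therefore almost surely differentiable at $x_k$.

Take $u\in\partial\hat f_{N_{k-1}}(x_k)$. Then $N_k^{-1}\big(N_{k-1}u+\sum_{N_{k-1}<i\le N_k}\nabla F(x_k,\xi_i)\big)$ is a subgradient of $\hat f_{N_k}$ at $x_k$. By (8) with $x=z$, it differs from $g_k$ by $O(N_k^{\gamma-1})$, and $u$ differs from $r_{k-1}$ by the same order. Since $N_k^{\gamma-1}=o(\tau_k)$,

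$$g_k=w_k+\zeta_k+o(\tau_k), \tag{15}$$

where

$$w_k=\frac{N_{k-1}}{N_k}r_{k-1}+\frac{m_k}{N_k}\nabla f(x_k),\qquad\zeta_k=\frac1{N_k}\sum_{N_{k-1}<i\le N_k}\big(\nabla F(x_k,\xi_i)-\nabla f(x_k)\big).$$

The vector $w_k$ is $\mathcal F_{k-1}$-measurable.

By Lemma 3.1, there is a ball $U$ about $x^*$ on which the covariance of $\nabla F$ is at least $\Sigma/2$. Eventually $x_k\in U$. On the event $\{x_k\in U\}$, Rosenthal's inequality and the Berry–Esseen theorem give

$$E\big[\|\zeta_k/\sigma_k\|^q\mid\mathcal F_{k-1}\big]\le C_q,\qquad P\big(|v_k^T(w_k+\zeta_k)|\le t\sigma_k\mid\mathcal F_{k-1}\big)\le C(t+m_k^{-1/2}), \tag{16}$$

for every $q\ge2$ and every $\mathcal F_{k-1}$-measurable $t>0$.

The first bound and the Borel–Cantelli lemma give $\|\zeta_k\|\le k^\gamma\sigma_k$ for large $k$. By (10), $\|\nabla f(x_k)\|\le C(\|r_{k-1}\|+k^\gamma N_k^{-1/2})$. Since $m_kN_k^{-3/2}\le\sigma_k$, part 1) follows from (15).

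Choose $c_1$ so small that, beyond a deterministic index, the event

$$\{x_k\in U,\ |v_k^T(w_k+\zeta_k)|\le2c_1\sigma_k\}$$

has conditional probability at most $1/2$. This is possible because $m_k\ge k^{2\nu}$. The probability that this event occurs at $\lceil k^\gamma\rceil$ consecutive indices in $[k/2,k]$ is at most $k2^{-k^\gamma}$, which is summable. Together with (15), this proves 2).

Finally, take $t=J\tau_k/\sigma_k$ in (16), for a positive integer $J$. As $m_k^{-1/2}\le\tau_k/\sigma_k$, the conditional probabilities are summable under the hypothesis of 3). The conditional Borel–Cantelli lemma and (15) give $\liminf\|g_k\|/\tau_k\ge J$ for every $J$. ■

Excitation is useful only if $g_k$ is not much larger than the noise. The next lemma therefore adds the size of the gradient to the potential. Let $\chi_k=1$ if $k$ is excited and $\chi_k=0$ otherwise.

**Lemma 4.2.** *Suppose that A1–A4 hold. Almost surely there are positive constants $D_*$, $c_2$, $c_3$ with the following properties. For large $k$, the first trial is accepted whenever $D_k\le D_*$. Moreover, the quantities*

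$$Z_k=\log\max\Big\{1,\frac{\|g_k\|}{4c_2k^\gamma\sigma_k}\Big\},\qquad V_k=\psi(B_k)+\frac{Z_k}{2c_3}$$

*satisfy*

$$V_{k+1}\le V_k-c\chi_kk^{-2\gamma}\min\{V_k,1\}+C\delta_k^2. \tag{17}$$

*Proof.* We first bound $r_k$. We always have $\|p_k\|=\|g_k\|/\|B_kd_k\|\le e^{1+D_k}\|g_k\|$ and $\|s_k\|\le C(\|p_k\|+\tau_k)$. Hence

$$\|r_k\|\le Ce^{D_k}\|g_k\|+C\tau_k. \tag{18}$$

Now let $D_k\le1$. Then $\|p_k\|$ and $\|g_k\|$ are comparable and

$$\|(B_k-I)p_k\|\le C\sqrt{D_k}\,\|p_k\|. \tag{19}$$

Since $g_k\to0$, the upper safeguard in S2 is inactive. If the lower safeguard is active, Lemma 3.4 shows that the first trial is accepted, and $\|r_k\|\le C\tau_k$.

Otherwise the first trial is $p_k$. By (12), (19) and $g_k=-B_kp_k$,

$$\hat f_{N_k}(x_k+p_k)-\hat f_{N_k}(x_k)-\eta g_k^Tp_k\le\Big(\eta-\tfrac12+C\sqrt{D_k}+o(1)\Big)\|p_k\|^2 .$$

So $p_k$ is accepted if $D_k\le D_*$, with $D_*\le1$ small, and then $r_k=(I-B_k)p_k+(y_k-s_k)$. In either case,

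$$\|r_k\|\le C(\sqrt{D_k}+\Delta_k)\|g_k\|+C\tau_k\qquad\text{if }D_k\le D_*. \tag{20}$$

Put $\rho_k=\|g_k\|/(k^\gamma\sigma_k)$. Combine Lemma 4.1 with (18) and (20), and decrease $D_*$ if necessary. For some $c_2$ we obtain

$$\rho_{k+1}\le Ce^{D_k}\rho_k+c_2\quad\text{always},\qquad\rho_{k+1}\le\rho_k/4+c_2\quad\text{if }D_k\le D_* .$$

The second inequality gives $Z_{k+1}\le\max\{0,Z_k-\log2\}$. The first gives $Z_{k+1}\le Z_k+C+D_k$, which we use when $D_k>D_*$. Therefore, for some $c_3$,

$$Z_{k+1}\le Z_k-\min\{Z_k,\log2\}+c_3D_k .$$

Combining this with (14), we get

$$V_{k+1}\le V_k-\frac{D_k}2-\frac{\min\{Z_k,\log2\}}{2c_3}+C\Delta_k^2. \tag{21}$$

If $D_k>D_*$ or $Z_k>\log2$, then $V_{k+1}\le V_k-c$, because $\Delta_k\to0$. So (17) holds in this case.

In the remaining case, $\|g_k\|$, $\|p_k\|$ and $\|s_k\|$ are at most $Ck^\gamma\sigma_k$. By (10) and (11), $\Delta_k\le C\delta_k$. This proves (17) if $k$ is not excited. If $k$ is excited, (19) gives

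$$Ck^\gamma\sigma_k\sqrt{D_k}\ge\|(B_k-I)p_k\|=\|(H_k-I)g_k\|\ge c_1\sigma_k\|H_k-I\| .$$

Also $\|H_k-I\|^2\ge c\min\{\psi(B_k),1\}$, since $\psi(B_k)\le C\|H_k-I\|^2$ when $\|H_k-I\|\le1/2$. Thus $D_k\ge ck^{-2\gamma}\min\{\psi(B_k),1\}$, and (21) implies (17). ■

A bound of the form $N^{-\lambda+o(1)}$ will mean $O(N^{-\lambda+\epsilon})$ for every $\epsilon>0$.

**Theorem 4.1.** *Suppose that A1–A4 hold. Then the following hold almost surely.*

*1) $H_k\to\nabla^2f(x^*)^{-1}$, and the first trial step is accepted at all large $k$.*

*2) If $\sum_k\tau_k/\sigma_k<\infty$, then $x_{k+1}=x_k-H_kg_k$ for all large $k$.*

*3) If $\tau_k=\sigma_k$ and $m_{k+1}/m_k=1+O(k^{-\vartheta})$ for some $\vartheta\in(0,1)$, then*

$$\|H_k-\nabla^2f(x^*)^{-1}\|\le m_k^{-1/4+o(1)} .$$

*Proof.* Fix a large $k$ and put $\ell=\lceil k^\gamma\rceil$ and $J=\lfloor k/(2\ell)\rfloor$. Divide the $J\ell$ indices preceding $k$ into $J$ blocks of length $\ell$. Let $u_j=V_{k-(J-j)\ell}$ for $j=0,\dots,J$.

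Each block contains an excited index. For $\theta=ck^{-2\gamma}$, the map $u\mapsto u-\theta\min\{u,1\}$ is nondecreasing and 1-Lipschitz. Hence (17) gives

$$u_{j+1}\le u_j-\theta\min\{u_j,1\}+E_j,$$

where $E_j$ is the sum of $C\delta_i^2$ over the corresponding block.

By (11), $\delta_i^2\le i^{2\gamma-\nu}$ for large $i$. Thus $E_j\le Ck^{3\gamma-\nu}\le\theta/2$, and summing (17) gives $u_0\le Ck^{1+2\gamma-\nu}$. While $u_j>1$, each block decreases it by at least $\theta/2$. Since $\theta J\ge ck^{1-3\gamma}$ and $5\gamma<\nu$, we have $u_j\le1$ for some $j\le J/2$.

From then on $u_j\le1$ and $u_{j+1}\le(1-\theta)u_j+E_j$. Consequently,

$$V_k\le e^{-ck^{1-3\gamma}}+C\sum_{k/2\le i<k}\delta_i^2\,e^{-ck^{-3\gamma}(k-i)}\le Ck^{5\gamma-\nu}. \tag{22}$$

In particular $V_k\to0$, so

$$\|H_k-I\|\le C\sqrt{V_k},\qquad\|g_k\|\le Ck^\gamma\sigma_k. \tag{23}$$

By (14), $D_k\le\psi(B_k)+C\Delta_k^2\to0$. Lemma 4.2 completes the proof of 1). Part 2) follows from 1) and part 3) of Lemma 4.1, since both safeguards are then eventually inactive.

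For 3), require also $3\gamma<\vartheta$. For $k/2\le i<k$ we have

$$\delta_i^2=N_i^{2\gamma}m_i^{-1/2}\le N_k^{2\gamma}m_k^{-1/2}e^{Ck^{-\vartheta}(k-i)},$$

and $\log m_k=O(k^{1-\vartheta})$. The first inequality in (22) then gives $V_k\le Ck^{3\gamma}N_k^{2\gamma}m_k^{-1/2}$. Since $k\le N_k\le m_k^{1/(2\nu)}$ and $\gamma$ is arbitrarily small, 3) follows from (23). ■

Part 2) applies, for instance, to $N_k=2^k$ and $\tau_k=N_k^{-3/4}$. The method then eventually coincides with ordinary BFGS with unit steps.

## 5 Accuracy and cost

By (9) and convexity, $\hat f_N$ has minimizers for large $N$, and all of them lie in $K$. Let $\hat x_N$ denote any minimizer. Since $0\in G_N(\hat x_N)$, (10) gives $\|\hat x_N-x^*\|\le C\omega_N$.

Let $x\in K$, $g\in G_N(x)$ and $e=\|x-\hat x_N\|$. Apply (8) with $z=\hat x_N$ and $g'=0$, and use the Lipschitz continuity of $\nabla^2f$. In the coordinates where $A=I$, every matrix $H$ with $\|H\|\le2$ then satisfies

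$$\|x-Hg-\hat x_N\|\le C\big(\|H-I\|+e+\omega_N\big)e+CN^\gamma\big(\sqrt{e/N}+1/N\big). \tag{24}$$

**Theorem 5.1.** *Suppose that A1–A4 hold. Let $\hat\Sigma_k$ be the average of $\nabla F(x_k,\xi_i)\nabla F(x_k,\xi_i)^T$ over $N_{k-1}<i\le N_k$. Almost surely,*

$$\sqrt{N_k}\,\|x_k+p_k-\hat x_{N_k}\|\to0,\qquad H_k\hat\Sigma_kH_k\to A^{-1}\Sigma A^{-1}.$$

*If the sample sizes are deterministic, then $\sqrt{N_k}(x_k+p_k-x^*)$ converges in distribution to $\mathcal N(0,A^{-1}\Sigma A^{-1})$. If $\tau_k\sqrt{N_k}\to0$, then $x_k+p_k$ may be replaced by $x_{k+1}$.*

*Proof.* Use (24) with $x=x_k$, $g=g_k$, $H=H_k$ and $N=N_k$. By (10) and (23), $e\le Ck^\gamma N_k^{-1/2}$. With (22), this gives

$$\sqrt{N_k}\,\|x_k+p_k-\hat x_{N_k}\|\le Ck^{(7\gamma-\nu)/2}+CN_k^{2\gamma-1/4}\to0 .$$

Taking $x=x^*$, $g=b_N$ and $H=I$ in (24) gives $\hat x_N=x^*-b_N+o(N^{-1/2})$. The limit law follows from the central limit theorem for $b_N$. Since the first trial is eventually accepted, $\|x_{k+1}-x_k-p_k\|\le C\tau_k$, which proves the last assertion.

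By Lemma 3.1, $E[\hat\Sigma_k\mid\mathcal F_{k-1}]\to\Sigma$. On $\{x_k\in U\}$, the deviation of $\hat\Sigma_k$ from this mean has conditional $q$th moment at most $C_qm_k^{-q/2}\le C_qk^{-\nu q}$. The Borel–Cantelli lemma gives $\hat\Sigma_k\to\Sigma$, and Theorem 4.1 finishes the proof. ■

We now turn to problem (2) with a prescribed large $N$. The matrix can be learned on a vanishing fraction of the sample.

**ALGORITHM 2.**

**S0** Input: the sample size $N$ and the number of passes $j\ge1$.

**S1** Run Algorithm 1 with subgradients and with

$$N_k=\lceil e^{\sqrt k}\rceil+k,\qquad\tau_k=\sigma_k,\qquad\varepsilon_k=(k+1)^{-1.1}.$$

Stop at the largest $k$ with $N_k\le N/(\log N)^2$. Set $z_0=x_k$ and $H=H_k$.

**S2** For $i=0,\dots,j-1$, choose $g\in\partial\hat f_N(z_i)$ and set $z_{i+1}=z_i-Hg$.

Put $\lambda_j=1-2^{-j-1}$, so that $\lambda_0=1/2$, $\lambda_1=3/4$ and $\lambda_{j+1}=(1+\lambda_j)/2$.

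**Theorem 5.2.** *Suppose that A1–A3 hold and fix $j\ge1$. Almost surely, as $N\to\infty$, Algorithm 2 uses $jN+O(N/\log N)$ evaluations of $F$ and its subgradients, and*

$$\|z_j-\hat x_N\|\le N^{-\lambda_j+o(1)} .$$

*Proof.* The schedule has $m_k=e^{\sqrt k}(2\sqrt k)^{-1}(1+O(k^{-1/2}))$. It therefore satisfies A4 with $\nu=1/4$, and also the hypothesis of part 3) of Theorem 4.1.

Only finitely many iterations backtrack, and their cost does not depend on $N$. Every other iteration $i$ costs $O(N_i)$. So S1 costs $O(\sqrt k\,N_k)=O(N/\log N)$, while S2 costs $jN$.

At the stopping index, $N_k$ and $m_k$ are both $N^{1-o(1)}$. Theorem 4.1, (10) and (23) give

$$\|H-I\|\le N^{-1/4+o(1)},\qquad\|z_0-\hat x_N\|\le N^{-1/2+o(1)} .$$

Suppose that $\|z_i-\hat x_N\|\le N^{-\lambda_i+o(1)}$. Since $\gamma$ is arbitrarily small, (24) yields

$$\|z_{i+1}-\hat x_N\|\le N^{o(1)}\big(N^{-1/4-\lambda_i}+N^{-(1+\lambda_i)/2}+N^{-1}\big).$$

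As $1/2\le\lambda_i<1$, the middle term dominates. The result follows by induction. ■

To state the lower bound, consider methods that adaptively choose pairs $(N',x)$ with $N'\le N$ and receive a subgradient of $\hat f_{N'}$ at $x$, at cost $N'$. They may be randomized. They may also use the distribution of $\xi$ and the first $\lfloor N/2\rfloor$ sample points free of charge. For large $N$, Algorithm 2 is such a method, with cost $jN$.

**Theorem 5.3.** *Let $n=1$ and $F(x,\xi)=|x-\xi|$, with $\xi$ standard normal, so that A1–A3 hold. Fix an integer $j\ge0$ and $\kappa\in(0,1)$. Let $z$ be the output of a method of the above kind whose cost is at most $(j+1-\kappa)N$. Then, for every $\epsilon>0$,*

$$P\big(|z-\hat x_N|\le N^{-\lambda_j-\epsilon}\big)\to0\qquad\text{as }N\to\infty\text{ through odd values.}$$

*Proof.* We may assume $\epsilon<2^{-j-1}$. Call the last $L=\lfloor\kappa N/(2j+2)\rfloor$ sample points hidden. Any $j+1$ queries involving hidden points would cost more than $(j+1-\kappa/2)N$, so there are at most $j$ such queries.

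Give the method all other sample points. Answer each of these queries by revealing which hidden points lie below the query point. This determines the requested subgradient, since ties have probability zero. Adding dummy queries if necessary, denote the query points by $z_0,\dots,z_{j-1}$ and the output by $z_j$.

Apply the normal distribution function to all points. It is increasing and does not increase distances, so it suffices to prove the claim for a uniform sample in $[0,1]$ with median $\hat x_N$.

By Chernoff's bound and a union bound, the following hold with probability tending to one. First, $\hat x_N\in[1/4,3/4]$. Second, every subinterval of $[0,1]$ of length $\ell\ge N^{-\lambda_j-\epsilon}$ contains at most $2N\ell$ sample points and at least $L\ell/2$ hidden points.

We prove by induction on $i$ that, with probability tending to one, the points $0,1,z_0,\dots,z_i$ are all farther than $N^{-\lambda_i-\epsilon}$ from $\hat x_N$. With $\lambda_{-1}=0$, this holds for $i=-1$.

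For the induction step, put $d=N^{-\lambda_{i-1}-\epsilon}$ and $t=N^{-\lambda_i-\epsilon}=o(d)$. The earlier queries divide $[0,1]$ into cells. Condition on all information available when $z_i$ is chosen. The hidden points are then independent and uniform in their known cells.

Suppose that $|z_i-\hat x_N|\le t$. Outside an event of vanishing probability, this has three consequences:

- $z_i$ is at distance at least $d/2$ from both ends of its cell $(u,v)$;
- this cell contains at least $L(v-u)/2$ hidden points;
- the number $S$ of sample points below $z_i$ satisfies $|S-N/2|\le2Nt+1$.

The first two properties are determined by the conditioning. When they hold, $S$ is a constant plus a binomial variable with variance at least

$$\frac L2\,\frac{(z_i-u)(v-z_i)}{v-u}\ge\frac{Ld}8 .$$

Every atom of a binomial law is at most $C$ divided by its standard deviation. The third property therefore has conditional probability at most $CNt/\sqrt{Nd}=CN^{-\epsilon/2}$. This completes the induction. ■

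## 6 Conclusions

Under A1–A4, nonmonotone line search and an increasing sample size make the BFGS update reliable for convex losses that are not differentiable. The tolerance keeps the steps long enough to measure the curvature of the expectation. The new sample points ensure that it is measured in every direction. The resulting matrix gives consistent covariance estimates and solves the SAA problem with the best exponent for each fixed number of passes, in the model of Theorem 5.3.

The results are asymptotic for a fixed problem, and we do not estimate how the initial phase depends on dimension or conditioning. The expectation must be smooth with a positive definite Hessian. Unlike the schedule in [12], ours never decreases. The lower bound does not cover methods that use function values involving the second half of the sample. No numerical experiments are reported.
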